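# Position Coupling Provably Length-Generalizes under Gradient Flow, but Its Minimum-Norm Solution Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

With a scratchpad and multi-level Position Coupling, Transformers can add and multiply numbers larger than any seen in training (Cho et al., 2025). It is not known why training finds such weights: random offsets train every position embedding, but never present two distant position IDs together. We answer this question for a simplified 1-layer Transformer whose position embeddings and readout are both learned. Trained on sums of just three 3-digit numbers, by one gradient step followed by gradient flow, it becomes exactly correct on every sum that fits in its position tables. The tables may be arbitrarily large, and the training time is quasi-polynomial in their size. We prove a similar guarantee for multiplication and give a general sufficient condition on the scratchpad.

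Norm minimization does not explain this success. When the training length $N$ divides the table size, the max-margin key embeddings are $N$-periodic and confuse digits $N$ places apart. Gradient flow approaches the maximum margin and extrapolates through a lower-order term. Arbitrarily small weight decay can erase that term, and the model then fails at $N+1$ digits.

## 1 Introduction

Position Coupling (Cho et al., 2024; McLeish et al., 2024) gives related tokens the same position ID and shifts all IDs by a random offset during training. Cho et al. (2025) combined several levels of such IDs with a scratchpad. Their models extrapolate in both operand length and operand count, and they prove that suitable weights for addition exist.

Existence leaves the main question open. If a training example spans $N$ consecutive IDs, the loss is independent of every attention logit between IDs at distance $N$ or more. Longer problems depend on precisely those logits. Something other than the loss has to set them correctly.

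The natural candidate is the bias of gradient methods toward small norm and large margin. We show that this bias points the wrong way: the cheapest way to separate nearby IDs is to reuse the same $N$ vectors periodically. Gradient flow succeeds because it also amplifies the non-periodic components of the embeddings. They become a vanishing fraction of the weights, yet they grow without bound, and softmax responds to their absolute size.

### 1.1 Summary of Contributions

- **Training yields unbounded length generalization.** A training distribution of constant size suffices for exact addition, in both operand length and count, up to any table size (Theorem 4.1). The same holds for multiplication in both operand lengths (Corollary 5.2). To our knowledge, these are the first such guarantees for gradient training on either task.
- **Weight decay destroys it.** With small weight decay, the same procedure fits the training data but can converge to exactly periodic keys. In base 10, its accuracy on $m+1$ operands with one extra digit is then at most $0.55^m$ (Theorem 4.2).
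- **A design principle.** Cho et al. (2025) ask for a principle for choosing scratchpads and couplings. We give a checkable condition, *two-sidedness*, under which fitting the training data forces extrapolation at every initialization scale (Theorem 5.1).

## 2 Preliminaries

**Lookup Scratchpads.** Fix a base $b\ge2$ and a finite vocabulary in which each token carries a digit. The *layout* of an instance depends only on its size. It specifies:

- which tokens are given (the input and separators) and which are predicted;
- which tokens are *keys*, and their distinct IDs in $\prod_l\mathbb Z_{L_l}$, where $l$ ranges over the levels;
- for each prediction *step*, a causally visible key called the *target*.

The correct next token is $f(u,v_*)$, where $f$ is a fixed rule, $u$ is the current token, and $v_*$ is the target's digit. The other visible keys are *distractors*. The *displacement* of a key is its ID minus the target's ID.

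**Model.** Level $l$ has a query vector $q^{(l)}_i$ and a key vector $k^{(l)}_i$ for each $i\in\mathbb Z_{L_l}$. Position Coupling gives a step the same ID $I$ as its target. If visible key $j$ has ID $I_j$ and digit $v_j$, the model computes

$$\alpha_j\propto\exp\sum_l\big\langle q^{(l)}_{I^{(l)}},k^{(l)}_{I_j^{(l)}}\big\rangle,\qquad \Pr[z]=\sum_j\alpha_j\,\pi(z\mid u,v_j),\qquad \pi(\cdot\mid u,v)=\operatorname{softmax}(\Theta_{u,v,\cdot}).$$

This is one softmax head with positional logits, followed by a readout bilinear in the current token and the attention output.

**Training.** Each example receives an independent uniform offset at every level, added modulo $L_l$. Let $p$ be the probability of the correct token. The loss is either *cross-entropy*, $\ell(p)=-\log p$, or *linear*, $\ell(p)=1-p$. With weight decay $\lambda\in[0,1/e]$, the objective is

$$\mathcal L_\lambda=\mathbb E\,\ell(p)+\frac\lambda2\|\Theta\|^2+\lambda\sum_lR^{(l)},\qquad R^{(l)}=\frac1{2L_l}\sum_i\big(\|q^{(l)}_i\|^2+\|k^{(l)}_i\|^2\big).$$

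Initially $\Theta=0$, and the $2L_l$ vectors of each level are orthogonal with norm $\sigma>0$. Thus the model starts with no knowledge of the arithmetic rule or of which query matches which key.

We take one gradient step of size $\eta$ on $\mathbb E\,\ell(p)$ and then run gradient flow on $\mathcal L_\lambda$ in all parameters. The readout has learning rate $1$. Level $l$ has learning rate $L_l$, since each of its vectors is used with probability of order $1/L_l$.

The *margin at distance $D$* is $\Gamma^{(l)}(D)=\langle q^{(l)}_i,k^{(l)}_i-k^{(l)}_{i+D}\rangle$. During training it does not depend on $i$ (Lemma A.1).

### 2.1 Related Works

**Guarantees for Length Generalization.** X. Huang et al. (2025) study an idealized learner whose regularizer explicitly penalizes distant positional logits. Golowich et al. (2025) justify Position Coupling for risk minimization under sparsity and locality assumptions. Neither analyzes gradient training.

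Wang et al. (2024) analyze gradient descent for token selection with random, untrained positional encodings. Y. Huang et al. (2025) do so for state tracking without positional encodings. Depending on the group action, they extrapolate by a constant factor or to a fractional power of the vocabulary size, and go further by self-training on longer data. We train the position embeddings themselves and use no longer data.

**Failures of Learned Absolute Embeddings.** The closest negative result is by Sabbaghi et al. (2024), who show that shift augmentation fails for a linear-attention regression model with infinitesimal weight decay. Singh et al. (2026) and Han et al. (2026) prove failures caused by untrained embeddings. Here every embedding is trained, and the same softmax model succeeds or fails according to weight decay. Empirically, Vasylenko et al. (2026) find that long training harms the extrapolation of language models, most severely under weight decay.

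**Implicit Bias.** For linear classifiers, gradient descent and vanishing regularization share a limit direction (Soudry et al., 2018; Ji et al., 2020). Tarzanagh et al. (2023) develop the max-margin view of attention. We borrow Fourier diagonalization from Gunasekar et al. (2018), an $\operatorname{arcsinh}$ change of variable from Woodworth et al. (2020), and the large first step from Ba et al. (2022). The simplex below is the one familiar from neural collapse (Papyan et al., 2020).

## 3 Warm-up: The Max-Margin Embedding Is Periodic

Consider one level with $L$ IDs, and suppose the training displacements are $S=\{\pm1,\dots,\pm(N-1)\}$, where $2\le N\le L$. Put $\rho=N/(N-1)$. The *training margin* is

$$\gamma=\min_{i,\ \delta\in S}\langle q_i,k_i-k_{i+\delta}\rangle.$$

**Proposition 3.1.** *All query and key tables satisfy*

$$\gamma\le\rho R-\frac{\rho}{8N^2L}\sum_i\|k_i-k_{i+N}\|^2.$$

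*If $N$ divides $L$, the maximum of $\gamma/R$ is $\rho$, and every maximizer has $k_{i+N}=k_i$ for all $i$.*

The maximum is attained by cycling through the $N$ vertices of a regular simplex. The max-margin solution therefore has zero margin at the first distance absent from training. Appendix A contains the proof.

## 4 Length Generalization on Multi-Operand Addition Task

### 4.1 Method: Scratchpad & Tri-Level Position Coupling

We use the running-sum scratchpad of Cho et al. (2025), with each digit addition split into two lookups. Let the operands be $x_0,\dots,x_m$, with digits $x_{r,1},\dots,x_{r,n}$ listed least significant first. Set $s_{0,i}=x_{0,i}$ and $c_{r,0}=0$. For $r\ge1$, define

$$a_{r,i}=x_{r,i}+c_{r,i-1},\qquad s_{r,i}=a_{r,i}+(s_{r-1,i}\bmod b),\qquad c_{r,i}=\lfloor s_{r,i}/b\rfloor.$$

Row $r$ consists of a separator followed by $a_{r,1},s_{r,1},\dots,a_{r,n},s_{r,n}$. Each number is one token, tagged with its kind, and its digit is its residue modulo $b$. With $s$-tokens in bold, an example is

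> 057+048+096 → 8, **15**, 5, **10**, 1, **1** → 6, **11**, 10, **10**, 1, **2**

The last row has digits $1,0,2$, giving $201$. In general it gives the sum modulo $b^n$, so zero-padding gives the exact sum.

The keys $x_{r,i}$, $s_{r-1,i}$ and $a_{r,i}$, for $1\le r\le m$, have IDs $(i,r,0)$, $(i,r,1)$ and $(i,r,2)$. The first two levels follow Cho et al. (2025). The third records the kind of token and has $L_3=3$.

### 4.2 Training Setup

Fix $N_1\ge3$ and $N_2\ge2$, and let $L_l\ge2N_l-1$ for $l=1,2$. Draw the size $(n,m)$ from any fixed distribution on $[N_1]\times[N_2]$ that gives $(N_1,N_2)$ positive probability. Then draw the digits and the step uniformly. Either of the following settings is allowed.

1. **Plain training.** The loss is linear, or it is cross-entropy and $b>3N_1N_2$.
2. **Warm start.** The loss is linear, or it is cross-entropy and $b\ge7$. First train until time $1/80$ on an equal mixture of sizes $(2,1)$ and $(1,2)$. Then reset $\Theta$ to zero, keep the position tables, and run the procedure on the full distribution.

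The second setting includes decimal addition with cross-entropy.

### 4.3 Theoretical Analysis of Training

**Theorem 4.1 (Without weight decay).** *Let $\lambda=0$. There are $\sigma_0,\eta_0$ such that every $\sigma\ge\sigma_0$ and $\eta\ge\eta_0$ admit constants $c,t_1>0$ with the following property. At every time $t\ge t_1$, greedy decoding is exactly correct on all sums of $m+1$ operands with $n$ digits, provided*

$$n\le\min\Big\{L_1,\ e^{c(\log t)^{1-1/N_1}}\Big\},\qquad m\le\min\Big\{L_2,\ e^{c(\log t)^{1-1/N_2}}\Big\}.$$

*None of $\sigma_0,\eta_0,c,t_1$ depends on $L_1$ or $L_2$.*

The conclusion at a fixed time and fixed table sizes also holds under Gaussian initialization, with probability tending to one as the dimension $d$ grows. Indeed, the dynamics depend continuously on the initial Gram matrices, which converge to $\sigma^2I$ for independent $\mathcal N(0,\sigma^2/d)$ entries.

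**Theorem 4.2 (With weight decay).** *Fix $\sigma\ge\sigma_0$ and $\eta\ge\eta_0$, and write $N=N_1$. There is $\lambda_0>0$, independent of the table sizes, such that for $0<\lambda\le\lambda_0$ training converges to a model that is correct on every training instance. This limit has the following properties.*

*(a) Suppose $n=N$ throughout the training distribution, $N$ divides $L_1$, and $\lambda$ is sufficiently small given $L_1$. Then $k^{(1)}_{i+N}=k^{(1)}_i$ for all $i$. For $N<n\le L_1$ and $m\le L_2$, the exact-match accuracy on uniformly random inputs is at most $\left(\frac{b+1}{2b}\right)^m$.*

*(b) For any allowed distribution of training sizes, let $\lambda\to0$ with $\log(1/\lambda)=o(L_1^2)$. For each fixed integer $D$, the margin $\Gamma^{(1)}(D)$ tends to $0$ if $N$ divides $D$, and to $\infty$ otherwise. In particular, the model eventually errs on some sums of two $(2N+1)$-digit numbers.*

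Part (b) shows that the failure needs neither divisibility nor a single training length. Also, for fixed tables, trajectories depend continuously on $\lambda$ over bounded times. In setting (a), a run with tiny weight decay therefore first solves every instance that fits its tables and later loses this ability.

**Key Idea.** Random offsets decompose the tables into Fourier modes, which the loss gradient amplifies at different rates. Modes of period $N$ come to dominate. Without weight decay the slower modes keep growing too, and they separate IDs that are $N$ apart. Weight decay subtracts the same amount from every growth rate. At equilibrium the fastest modes break even and all slower ones vanish.

## 5 A General Principle and the Multiplication Task

### 5.1 Two-Sided Scratchpads

A training step is *fresh* if two training inputs give it the same current token and distractor digits but different correct tokens. The first lookup of an input digit is the typical case.

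A training distribution is *two-sided* if each level has an integer $N_l\ge2$, with $L_l\ge2N_l-1$, such that $S_l=\{\pm1,\dots,\pm(N_l-1)\}$ satisfies:

- **(T1)** Every level-$l$ displacement in training lies in $S_l\cup\{0\}$.
- **(T2)** For every $\delta\in S_l$, some fresh step has a distractor displaced by $\delta$ at level $l$ and by $0$ at all other levels.

An instance is *covered* if all its pairs $(u,v_*)$ occur in training. A training *example* is an input together with a step. We assume there are finitely many examples, each with probability at least $P$ and at most $K$ visible keys. Put $\varepsilon_0=P^2/(32K)$.

**Theorem 5.1.** *Let the training distribution be two-sided and let $\sigma>0$ be arbitrary. Suppose $\mathcal L_\lambda\le\varepsilon_0$ at some time $t_0$, possibly after a warm start.*

*(a) If $\lambda=0$, there are $c,t_1>0$, depending only on $K,P,(N_l),\sigma,t_0$, such that*

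$$\Gamma^{(l)}(D)\ge2c(\log t)^{1-1/N_l}\qquad\text{for all }t\ge t_1,\text{ all }l,\text{ and all nonzero }D\in\mathbb Z_{L_l}.$$

*Greedy decoding is then correct on every covered instance that uses at most $\exp(c(\log t)^{1-1/N_l})$ distinct IDs at each level $l$.*

*(b) If $\lambda=0$ and $N_l$ divides $L_l$, then $\gamma^{(l)}/R^{(l)}$ tends to its maximum $N_l/(N_l-1)$, and $\Gamma^{(l)}(N_l)/\gamma^{(l)}\to0$.*

*(c) If $\lambda>0$, training converges, and the limit has $\gamma^{(l)}=\log(1/\lambda)+O(1)$. If $N_l$ divides $L_l$ or $L_l^2\ge\log(1/\lambda)$, it also has $|\Gamma^{(l)}(N_l)|=O(1)$. These constants depend only on $K,P,N_l$.*

By (a) and (b), the margin responsible for extrapolation diverges but disappears when the weights are normalized. An analysis of the limit direction alone cannot detect it.

### 5.2 Integer Multiplication

Let $x$ have digits $x_1,\dots,x_n$ and $y$ have digits $y_1,\dots,y_m$. Supply zeros $s_{0,1},\dots,s_{0,n}$ with the input. After its separator, row $r$ looks up $y_r$ and writes a token $s_{r,0}=0$. For $i=1,\dots,n$, it then writes

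$$a_{r,i}=x_iy_r+\lfloor s_{r,i-1}/b\rfloor,\qquad s_{r,i}=a_{r,i}+(s_{r-1,i+1}\bmod b).$$

For $i=n$ the second lookup is skipped, and $a_{r,n}$ serves as $s_{r,n}$. Each token is tagged with its kind, with $y_r$, and with the digit just read. The keys are $x_i$, $y_r$ and $s_{r-1,i}$, for $i\in[n]$ and $r\in[m]$. Their IDs are $(i,1,0)$, $(1,r,1)$ and $(i,r,2)$, with $L_3=3$.

If $x$ is padded so that $x_n=0$, the digits of $xy$ are those of $s_{1,1},\dots,s_{m,1},s_{m,2},\dots,s_{m,n}$.

**Corollary 5.2.** *There is $n_0(b)$ such that the following holds for $N_1,N_2\ge n_0(b)$ and $L_l\ge2N_l-1$. Train on uniform digits, giving positive probability to every size in $[N_1]\times[N_2]$. Use a warm start on the first two steps of size $(2,2)$, with the linear loss, or with cross-entropy and $b\ge7$. Then Theorem 4.1 holds for $n$-digit by $m$-digit multiplication.*

## 6 Conclusion

In the model studied here, gradient flow sets attention logits that the loss never sees, and it sets them well enough for exact arithmetic at every representable size. The minimum-norm solution can fail one digit beyond training. This offers a reason to omit weight decay, as Cho et al. (2025) do in their experiments.

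**Limitation.** Our model has positional attention logits and a mixture readout. We use population gradients, cyclic offsets, and orthogonal initialization, which needs dimension linear in the table size. Our scratchpads make one lookup per token, so the theorems do not cover the exact format, architecture or optimizer of Cho et al. (2025). We prove that two-sidedness is sufficient, and leave open how far it can be weakened.

## Appendix A: Fourier Analysis of the Position Tables

### A.1 Notation

Fix a level and drop its index. Let $\operatorname{av}$ denote the mean over the grid $\theta\in\frac{2\pi}L\mathbb Z_L$. Define $\hat q(\theta)=L^{-1/2}\sum_je^{-\mathrm ij\theta}q_j$, and define $\hat k$ likewise. Put

$$A=\hat k^*\hat q,\qquad B=\tfrac12(\|\hat q\|^2+\|\hat k\|^2),\qquad e_D=1-e^{\mathrm iD\theta},\qquad F=\frac1{N^2}\Big|\sum_{j=0}^{N-1}e^{\mathrm ij\theta}\Big|^2.$$

Then $|A|\le B$, $R=\operatorname{av}B$ and $0\le F\le1$. By Parseval's identity, the mean over $i$ of $\langle q_i,k_i-k_{i+D}\rangle$ is $\operatorname{av}(A\bar e_D)$. Positive constants $c,C$ may change between lines.

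### A.2 Proof of Proposition 3.1

The Fejér weights $\phi_\delta=\frac{N-|\delta|}{N(N-1)}$, for $\delta\in S$, sum to one and satisfy $\sum_\delta\phi_\delta e_\delta=\rho(1-F)$. Hence

$$\gamma\le\sum_\delta\phi_\delta\operatorname{av}(A\bar e_\delta)=\rho\operatorname{av}\big((1-F)\operatorname{Re}A\big)\le\rho R-\rho\operatorname{av}(BF).\tag{1}$$

Since $|e_N|^2=N^2F|e_1|^2\le4N^2F$, we also have

$$\frac1L\sum_i\|k_i-k_{i+N}\|^2=\operatorname{av}\big(|e_N|^2\|\hat k\|^2\big)\le8N^2\operatorname{av}(BF).\tag{2}$$

Together these prove the inequality. If $N$ divides $L$, let $q_i=k_i$ be the $(i\bmod N)$-th basis vector of $\mathbb R^N$ minus $\mathbf 1/N$. This gives $\gamma=1$ and $R=1/\rho$. ∎

### A.3 Training Dynamics

For an example with correct token $z$, let $\mu_j=\pi(z\mid u,v_j)$. The derivative of its loss with respect to attention logit $j$ is

$$\xi_j=|\ell'(p)|\,\alpha_j(p-\mu_j).$$

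Thus $\sum_j\xi_j=0$ and $\sum_j|\xi_j|\le2p|\ell'(p)|\le2$. For $\delta\ne0$, let $w_\delta$ be the expected sum of $\xi_j$ over keys displaced by $\delta$ at our level. Put

$$W=\sum_\delta w_\delta,\qquad g=\sum_\delta w_\delta e_\delta,\qquad\Phi=\operatorname{av}(B-\operatorname{Re}A).$$

Note that $|g|\le4$.

**Lemma A.1.** *During training, the inner products within each level are invariant under cyclic shifts of the IDs, and $\|\hat q\|^2=\|\hat k\|^2=B$. Moreover,*

$$\dot A=2Bg-2\lambda A,\qquad\dot B=2\operatorname{Re}(\bar gA)-2\lambda B,\tag{3}$$

$$B^2-|A|^2=\sigma^4e^{-4\lambda t},\qquad\sigma^2\le e^{2\lambda t}B\le\sigma^2e^{8t},\tag{4}$$

$$\dot R=2\sum_\delta w_\delta\Gamma(\delta)-2\lambda R,\tag{5}$$

$$\dot\Phi=\sum_\delta w_\delta\big(\Gamma(\delta)-\Gamma(-\delta)\big)-2\operatorname{av}\big((B-\operatorname{Re}A)\operatorname{Re}g\big)-2\lambda\Phi,\tag{6}$$

$$\big|\Gamma(D)-\tfrac12\|k_0-k_D\|^2\big|\le\sqrt{2\Phi}\,\|k_0-k_D\|.\tag{7}$$

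*Proof.* When $\Theta=0$, every $\xi_j$ vanishes, so a large step leaves the tables unchanged. Under the flow, the Gram matrices and $\Theta$ obey a closed smooth ODE. Uniform offsets make this ODE equivariant under a cyclic shift of any level. The initial state is invariant, so uniqueness preserves invariance. The flow is therefore

$$\dot q_i=\sum_\delta w_\delta(k_i-k_{i+\delta})-\lambda q_i,\qquad\dot k_i=\sum_\delta w_\delta(q_i-q_{i-\delta})-\lambda k_i.$$

Equivalently, $\dot{\hat q}=g\hat k-\lambda\hat q$ and $\dot{\hat k}=\bar g\hat q-\lambda\hat k$. The difference $\|\hat q\|^2-\|\hat k\|^2$ remains zero, and (3) follows. Initially $A=0$ and $B=\sigma^2$, so (3) and $|g|\le4$ give (4).

Averaging (3) gives (5). It also gives (6), once we use

$$2\operatorname{av}(\operatorname{Re}A\operatorname{Re}g)=\sum_\delta w_\delta\big(\Gamma(\delta)+\Gamma(-\delta)\big).$$

Finally, $\|k_0\|=\|k_D\|$ implies $\Gamma(D)=\frac12\|k_0-k_D\|^2+\langle q_0-k_0,k_0-k_D\rangle$. Since $\|q_0-k_0\|^2=2\Phi$, this proves (7). The argument applies to both phases of a warm start. ∎

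## Appendix B: Proof of Theorem 5.1

### B.1 Consequences of Low Loss

The objective is nonincreasing, so $\mathbb E\,\ell(p)\le\varepsilon_0$ from time $t_0$ onward.

**Lemma B.1.** *For $t\ge t_0$, every training margin is positive, and $\mu_*\ge15/16$ in every training example. With $\kappa=\max\{16/P,2K\}$,*

$$\kappa^{-1}e^{-\Gamma(\delta)}\le w_\delta\le\kappa e^{-\Gamma(\delta)}\quad(\delta\in S),\qquad w_\delta=0\quad(\delta\notin S).\tag{8}$$

*Proof.* Put $\varepsilon=P/(32K)$. Since $\ell(p)\ge1-p$, every example has $p\ge1-\varepsilon$. In particular, $1\le|\ell'(p)|\le2$.

Take the two inputs witnessing a fresh step. For each distractor, its two values of $\mu_j$ sum to at most one. The two values of $p$ therefore sum to at most $1+\alpha_*$, so $\alpha_*\ge1-2\varepsilon$. By (T2), $e^{-\Gamma(\delta)}\le4\varepsilon$ for every $\delta\in S$, at every level.

By (T1), any training distractor displaced by $\delta$ at our level now has $\alpha_j\le e^{-\Gamma(\delta)}\le4\varepsilon$. Every distractor is displaced at some level. Thus every example has $\alpha_*\ge7/8$ and $1-\mu_*\le\varepsilon/\alpha_*\le1/16$.

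Each term $\xi_j$ entering $w_\delta$ lies between $-2\varepsilon e^{-\Gamma(\delta)}$ and $2e^{-\Gamma(\delta)}$, which gives the upper bound. The distractor supplied by (T2) has $\alpha_j=\alpha_*e^{-\Gamma(\delta)}$. On one of the two inputs it has $\mu_j\le1/2$, and there $\xi_j\ge e^{-\Gamma(\delta)}/8$. Hence

$$w_\delta\ge(P/8-2K\varepsilon)e^{-\Gamma(\delta)}=\tfrac P{16}e^{-\Gamma(\delta)}.\qquad∎$$

It follows that $\operatorname{Re}g\ge0$ and $|g|\le2W$. Using $xe^{-x}\le1/e$ and $W\ge\kappa^{-1}e^{-\gamma}$, we obtain

$$\sum_\delta w_\delta\big(\Gamma(\delta)-\Gamma(-\delta)\big)\le\sum_\delta w_\delta\big(\Gamma(\delta)-\gamma\big)\le C_1W,\qquad C_1=N\kappa^2.\tag{9}$$

The first inequality uses $S=-S$. Viewing $g$ as a trigonometric polynomial of degree less than $N$, we also have

$$\frac1{N-1}\sum_{j=1}^{N-1}\operatorname{Re}g(2\pi j/N)=\rho W.\tag{10}$$

### B.2 Part (a): Every Margin Diverges

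Let $T(t)=\int_{t_0}^tW$ and $H(\theta,t)=\int_{t_0}^t\operatorname{Re}g$. We show that keys separate exponentially in $T$, while their mismatch with queries grows at most linearly. By (4), the values of $A$, $B$, $R$ and $\Phi$ at time $t_0$ are bounded independently of $L$.

**Keys separate.** Put $\psi=\operatorname{arcsinh}(\operatorname{Re}A/\sigma^2)$. By (4), $B\ge\sigma^2\cosh\psi$. By (3),

$$\dot\psi=\frac{2B\operatorname{Re}g}{\sigma^2\cosh\psi}\ge2\operatorname{Re}g.$$

Therefore

$$B\ge ce^{2H}\quad\text{at every grid point}.\tag{11}$$

For $D\ne0$, the nonnegative weight $1-\cos D\theta$ has mean one. For $\delta\ne0$,

$$\operatorname{av}\big((1-\cos\delta\theta)(1-\cos D\theta)\big)=1+\operatorname{av}(\cos\delta\theta\cos D\theta)\ge1.$$

Thus the weighted mean of $H$ is at least $T$. Jensen's inequality gives

$$\|k_0-k_D\|^2=2\operatorname{av}\big(B(1-\cos D\theta)\big)\ge ce^{2T}.$$

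**Queries follow keys.** By (6) and (9), $\dot\Phi\le C_1W$, so $\Phi\le C(1+T)$. Then (7) yields

$$\Gamma(D)\ge\tfrac14\|k_0-k_D\|^2-2\Phi\ge ce^{2T}-C(1+T).\tag{12}$$

**Conversion to training time.** By (5), (9) and (1),

$$\dot R\le2W(\gamma+C_1)\le2\rho W(R+C_1).$$

Hence $\gamma\le\rho R\le Ce^{2\rho T}$. By (8), $\dot T\ge\kappa^{-1}\exp(-Ce^{2\rho T})$, and so $t-t_0\le\kappa T\exp(Ce^{2\rho T})$. For large $t$ this implies $e^{2T}\ge c(\log t)^{1/\rho}$. Since $1/\rho=1-1/N$, inequality (12) proves the margin bound.

**Decoding.** Suppose a covered instance uses $n_l$ IDs at level $l$. Its keys have distinct IDs, so every step satisfies

$$\frac1{\alpha_*}\le\prod_l\Big(1+n_l\max_{D\ne0}e^{-\Gamma^{(l)}(D)}\Big).$$

Under the stated bound on $n_l$, this is at most $5/4$ once $t_1$ is large enough. The correct token then has probability at least $\frac45\cdot\frac{15}{16}>\frac12$. Induction over the steps completes the proof. ∎

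### B.3 Part (b): Convergence to the Maximum Margin

The frequencies in (10) now lie on the grid. At each time one of them has $H\ge\rho T$, so (11) gives $R\ge ce^{2\rho T}/L$.

Use $T$, which increases to infinity, as the time variable. By (5) and (9), $d\log R/dT\le2(\gamma+C_1)/R$. Integrating this and using the lower bound on $R$ gives

$$\int_0^\infty(\rho-\gamma/R)\,dT<\infty.$$

The integrand is nonnegative by (1). It is Lipschitz in $T$, because (3) gives $|dA/dT|\le4B$ and $|dB/dT|\le4B$. It therefore tends to zero.

By (1) and (2), $\|k_0-k_N\|^2=o(R)$. Hence $|\Gamma(N)|\le\sqrt R\,\|k_0-k_N\|=o(\gamma)$. ∎

### B.4 Part (c): Weight Decay

The trajectory is bounded because $\mathcal L_\lambda\le\varepsilon_0$. A bounded gradient-flow trajectory of a real-analytic function converges to a stationary point (Łojasiewicz, 1984). Our learning rates amount to a linear change of coordinates, so this theorem applies.

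At the limit, every grid point satisfies

$$B=|A|,\qquad Bg=\lambda A,\qquad|g|\le\lambda.\tag{13}$$

The two equalities follow from (3) and (4). For the inequality, suppose $g$ tends to $(\lambda+2\epsilon)e^{\mathrm i\chi}$ with $\epsilon>0$. Then $X=e^{2\lambda t}\operatorname{Re}(Ae^{-\mathrm i\chi})$ eventually satisfies $\dot X\ge2(\lambda+\epsilon)\sqrt{\sigma^4+X^2}$. This makes $|A|$ unbounded, a contradiction.

Put $M=\log(1/\lambda)$. We have $W=\operatorname{av}\operatorname{Re}g\le\lambda$. Since $\gamma>0$, some grid point has $A\ne0$, and there $\lambda=|g|\le2W$. By (8), $\gamma=M+O(1)$.

The second derivative of $\operatorname{Re}g$ is at most $N^2\lambda$ in absolute value, and its maximum lies within $\pi/L$ of a grid point. Hence

$$\operatorname{Re}g(\theta)\le\lambda(1+\beta)\quad\text{for all real }\theta,\qquad\beta=5N^2/L^2.\tag{14}$$

By (10), $\rho W\le\lambda(1+\beta)$, and $\rho W\le\lambda$ if $N$ divides $L$. Under either hypothesis in (c), $\rho W\le\lambda(1+O(1/M))$.

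Stationarity in (5), together with (9), gives $\lambda R\le W(\gamma+C_1)$. Thus $\rho R\le M+O(1)$, and both inequalities in (1) are tight up to $O(1)$:

$$\rho R=M+O(1),\qquad\Gamma(\delta)=M+O(1)\ \ (\delta\in S),\qquad\operatorname{av}(BF)=O(1).\tag{15}$$

Stationarity in (6) gives

$$2\lambda\Phi\le\sum_\delta w_\delta\big(\Gamma(\delta)-\Gamma(-\delta)\big)\le C_1\lambda.\tag{16}$$

Now (2), (7), (15) and (16) imply $|\Gamma(N)|=O(1)$. ∎

## Appendix C: Training Reaches Low Loss

**Lemma C.1.** *Suppose that:*

1. *every training step has a distractor, and for each distractor $j$, the digit $v_*$ is uniform and independent of $(u,v_j)$;*
2. *$f(u,\cdot)$ is injective for every current token $u$ that occurs;*
3. *for each level, some step has a distractor displaced only at that level;*
4. *the loss is linear, or $b>K$.*

*Given $\zeta,G>0$, there are $\sigma_0,\eta_0$, independent of the table sizes and of $\lambda$, with the following property. If $\sigma\ge\sigma_0$ and $\eta\ge\eta_0$, then at time $1/80$ all margins at nonzero distances are at least $G$. Moreover, $\pi(f(u,v)\mid u,v)\ge1-\zeta$ for every occurring $u$ and every digit $v$.*

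*Proof.* We may assume that $\zeta$ is small.

**The readout.** Define

$$J(u,v,z)=\mathbb E\sum_j\alpha_j\,\mathbf 1[\text{current token }u,\ v_j=v,\ \text{correct token }z].$$

The first step sets $\Theta_{u,v,z}$ to $c\eta J(u,v,z)$ plus a term independent of $z$. By assumptions 1 and 2, distractors contribute equally to the $b$ tokens in the range of $f(u,\cdot)$, and nothing to other tokens. The target contributes a positive amount to $f(u,v)$ alone. Hence this token leads by a positive multiple of $\eta$.

Each coordinate of $\nabla_\Theta\mathbb E\,\ell(p)$ is at most one in absolute value. For large $\eta$, the claimed accuracy of $\pi$ therefore holds throughout $[0,1/80]$.

**The attention gradient.** Suppose all margins are nonnegative, so that $\alpha_*\ge1/K$. Fix a step and average over inputs. Every distractor has $(1-\zeta)/b\le\mathbb E\mu_j\le1/b$. For the linear loss,

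$$\mathbb E\xi_j\ge\alpha_j\big((1-1/b)/K-\zeta\big).$$

For cross-entropy, $p\ge(1-\zeta)/K$ gives

$$\mathbb E\xi_j\ge\alpha_j\Big(1-\frac K{(1-\zeta)b}\Big).$$

In both cases $\mathbb E\xi_j\ge c\alpha_j>0$.

**The margins.** For $t\le1/80$, (4) gives $\sigma^2\le e^{2\lambda t}B\le\frac98\sigma^2$. For nonzero $\delta,D$, we have $\operatorname{av}(e_\delta\bar e_D)\in\{1,2\}$ and $|e_\delta\bar e_D|\le4$. As long as all $w_\delta$ are nonnegative, (3) therefore implies

$$\sigma^2W\le\frac d{dt}\big(e^{2\lambda t}\Gamma(D)\big)\le5\sigma^2W.$$

The margins start at zero, so they stay nonnegative up to the first time that some distractor's $\mathbb E\xi_j$ vanishes. The preceding paragraph rules out such a time.

With $Y=\sigma^2\int_0^tW$, we obtain $Y/2\le\Gamma(D)\le5Y$. The distractor in assumption 3 gives $W\ge ce^{-5Y}$. Thus $e^{5Y}\ge1+5c\sigma^2t$, and $Y(1/80)\ge2G$ for large $\sigma$. ∎

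**Lemma C.2.** *Suppose the hypotheses of Lemma C.1 hold for the training distribution or for a warm-start distribution. For sufficiently large $\sigma,\eta$ and then sufficiently small $\lambda\ge0$, we have $\mathcal L_\lambda\le\varepsilon_0$ at time $t_0=1/80$. All thresholds are independent of the table sizes.*

*Proof.* For plain training, take $G$ large and $\zeta$ small to obtain $\mathbb E\,\ell(p)\le\varepsilon_0/2$.

After a warm start, distractors in the full distribution have total attention at most $Ke^{-G}$. For large $G$, each pair $(u,v)$ that occurs as $(u,v_*)$ satisfies $J(u,v,f(u,v))\ge P/2$, whereas $J(u,v,z)\le Ke^{-G}<P/4$ for every other $z$. The large step from the reset readout therefore again gives $\mathbb E\,\ell(p)\le\varepsilon_0/2$.

In both cases, (4) and the bounded readout gradient show that the penalty is at most $\lambda C(\sigma,\eta)$. ∎

## Appendix D: Proofs for Addition

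### D.1 Proof of Theorem 4.1

We verify the hypotheses of Lemma C.2 and Theorem 5.1(a), with $N_3=2$.

**Two-sidedness.** All IDs lie in $[N_1]\times[N_2]\times\mathbb Z_3$, which proves (T1) and $K\le3N_1N_2$. Every step that reads an input digit is fresh. At the largest size, the steps reading $x_{r,i}$ with $r\ge1$ have distractors $x_{r,i'}$ and $x_{r',i}$, which realize $S_1$ and $S_2$. The step reading $s_{0,i}$ has distractors $x_{1,i}$ and $a_{1,i}$, which realize $S_3$.

**Coverage.** The first row already contains every possible pair. After the separator, $x_{1,1}$ is arbitrary. The token $a_{1,2}$ takes all values $0,\dots,b$, independently of its target $x_{0,2}$. The token $s_{1,2}$ takes all values $0,\dots,2b-1$, independently of its target $x_{1,3}$.

**Independence.** When $x_{r,i}$ is read, no other visible token depends on it. When $s_{r-1,i}$ is read, condition on $x_{r,i}$ and on all input columns below $i$. This fixes $u$ and gives

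$$v_*\equiv x_{0,i}+\dots+x_{r-1,i}+\text{constant}\pmod b.$$

A distractor falls into one of four cases:

- In a lower column, it is constant.
- In a higher column, its digit is uniform given all columns up to $i$.
- In column $i$ with third ID $0$ or $2$, it does not depend on $x_{0,i}$.
- In column $i$ with third ID $1$, it is an earlier partial sum and does not depend on $x_{r-1,i}$.

Thus assumption 1 of Lemma C.1 holds. Assumptions 2 and 3 are immediate. Assumption 4 follows from Section 4.2, since the warm-start instances have at most six keys. ∎

### D.2 Proof of Theorem 4.2

Lemma C.2 and Theorem 5.1(c) give convergence. Every training example has $p>1/2$ at the limit, so the model is correct on training instances. We now work at level 1 and let $\lambda\to0$.

**The limiting gradient.** Every training distractor has $\alpha_j=O(\lambda)$, by Theorem 5.1(c). Since $\|\Theta\|^2\le2\varepsilon_0/\lambda$, stationarity gives $\|\nabla_\Theta\mathbb E\,\ell(p)\|=O(\sqrt\lambda)$. In coordinate $(u,v,f(u,v))$ of the negative gradient, targets contribute at least $c(1-\pi(f(u,v)\mid u,v))$, while distractors contribute $O(\lambda)$. Hence the readout tends to the exact rule.

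A distractor with displacement $(\delta,0,0)$ consequently has $\mathbb E\xi_j=(1-1/b+o(1))e^{-\Gamma(\delta)}$. A step in column $i$ has such a distractor exactly when $1\le i+\delta\le n$. Distractors also displaced at another level contribute $O(\lambda)e^{-\Gamma(\delta)}$. Uniformly in the table sizes,

$$w_\delta=(\nu_\delta+o(1))e^{-\Gamma(\delta)},\qquad\nu_\delta=(1-1/b)\,\mathbb E\frac{(n-|\delta|)_+}n=\nu_{-\delta}>0.\tag{17}$$

**Part (a).** Here $\nu_\delta$ is proportional to $\phi_\delta$. Put $\omega_\delta=w_\delta/W$. Stationarity in (5), the bound $\rho W\le\lambda$, and (1) give

$$\sum_\delta\omega_\delta\Gamma(\delta)=\lambda R/W\ge\rho R\ge\sum_\delta\phi_\delta\Gamma(\delta).$$

By (17), $\Gamma(\delta)=-\log(\omega_\delta/\phi_\delta)+o(1)$, up to a term independent of $\delta$. Therefore

$$\sum_\delta(\omega_\delta-\phi_\delta)^2\le\sum_\delta(\omega_\delta-\phi_\delta)\log\frac{\omega_\delta}{\phi_\delta}\le o(1).$$

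It follows that $g/W\to\rho(1-F)$. At each of the finitely many grid points with $F>0$, we eventually have $|g|<\rho W\le\lambda$, and (13) forces $B=0$. By (2), $k_{i+N}=k_i$.

For $r\ge1$, swapping $x_{r,1}$ and $x_{r,N+1}$ now leaves the entire generated output unchanged. The correct scratchpad determines $x_1,\dots,x_m$, so at most one input in each orbit of these $m$ swaps is solved. The number of orbits divided by the number of inputs is $\left(\frac{b+1}{2b}\right)^m$.

**Part (b).** By (17), $\Gamma(\delta)-\Gamma(-\delta)=-\log(w_\delta/w_{-\delta})+o(1)$. Pairing $\delta$ with $-\delta$ in (16) gives

$$2\lambda\Phi\le\sum_{\delta>0}(w_\delta-w_{-\delta})\Big(-\log\frac{w_\delta}{w_{-\delta}}+o(1)\Big)\le o(\lambda).$$

Thus $\Phi\to0$. For $\delta\in S$, (15) gives

$$\langle k_0,k_0-k_\delta\rangle=\operatorname{av}\big(B(1-\cos\delta\theta)\big)=\tfrac12\big(\Gamma(\delta)+\Gamma(-\delta)\big)+O(\Phi)=M+O(1).$$

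Also $\|k_0\|^2=M/\rho+O(1)$. The Gram matrix of $k_0,\dots,k_{N-1}$ is therefore

$$\mathbf G=M\big(I-\mathbf 1\mathbf 1^\top/N\big)+O(1).\tag{18}$$

The Fejér–Riesz theorem says that a nonnegative cosine polynomial of degree less than $N$ equals $|\sum_{j=0}^{N-1}h_je^{\mathrm ij\theta}|^2$ for some $h\in\mathbb R^N$. By (14), it applies to $1+\beta-\operatorname{Re}g/\lambda$. Since $g(0)=0$ and $\operatorname{Re}g\ge0$, we have $(\mathbf 1^\top h)^2=1+\beta$ and $\|h\|^2\le1+\beta$. By (13),

$$h^\top\mathbf Gh=\operatorname{av}\big(B(1+\beta-\operatorname{Re}g/\lambda)\big)=\beta R+\Phi=o(1).$$

Write $h=\bar h\mathbf 1+h^\perp$ with $h^\perp\perp\mathbf 1$, so that $|\bar h|\ge1/N$. Equation (18) implies $\|h^\perp\|=O(M^{-1/2})$ and $\|\mathbf G\mathbf 1\|=O(1)$. Since $\mathbf G$ is positive semidefinite,

$$\bar h^2\,\mathbf 1^\top\mathbf G\mathbf 1\le h^\top\mathbf Gh+O(\|h^\perp\|)=o(1).$$

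Thus the sum of any $N$ consecutive keys tends to zero. Subtracting adjacent sums gives $\|k_i-k_{i+N}\|\to0$. For fixed $D$, the distance $\|k_0-k_D\|$ therefore tends to zero if $N$ divides $D$, and to infinity otherwise, by (18). Equation (7) gives the claims about $\Gamma(D)$.

Finally, take $m=1$ and $n=2N+1$. At the first step, attention tends to $1/3$ on each of $x_{1,1}$, $x_{1,N+1}$ and $x_{1,2N+1}$. If the last two agree and differ from the first, a wrong token has probability at least $(\frac23-o(1))\frac{15}{16}>\frac12$. ∎

## Appendix E: Proof of Corollary 5.2

**Correctness of the scratchpad.** Suppose $x_n=0$. Define $Z_0=0$ and $Z_r=xy_r+\lfloor Z_{r-1}/b\rfloor$. Since $x<b^{n-1}$, induction gives $Z_r<b^n$, so row $r$ computes all digits of $Z_r$. Unrolling the recursion gives

$$xy=\sum_{r=1}^{m-1}b^{r-1}(Z_r\bmod b)+b^{m-1}Z_m.$$

**Two-sidedness and coverage.** All IDs lie in $[N_1]\times[N_2]\times\mathbb Z_3$, which gives (T1) with $N_3=2$. The lookups of $x_i$ in the first row and of every $y_r$ are fresh. Their distractors $x_{i'}$ and $y_{r'}$ realize $S_1$ and $S_2$. At the first lookup of $x_1$, the distractors $y_1$ and $s_{0,1}$ realize $S_3$. There are finitely many pairs $(u,v_*)$, so every pair that occurs at any size occurs at a size bounded by some $n_0(b)\ge2$.

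**Warm start.** The two warm-start steps have six visible keys and read the previously unread digits $y_1$ and $x_1$. Their output tokens record the digit read, so the rule is injective. The key pairs $(x_1,x_2)$, $(y_1,y_2)$ and $(x_1,y_1)$ differ only at levels 1, 2 and 3, respectively. Thus Lemma C.2 applies, and Theorem 5.1(a) completes the proof. ∎
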